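\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Err}{\mathrm{Err}}

\title{Regress-Later Monte Carlo on fine time grids:\\ performance iteration converges where value iteration fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the value and performance iteration forms of Regress-Later Monte Carlo when the time step is small and the noise may be degenerate or absent. For additive control with quadratic cost on a torus of any dimension, we prove that performance iteration with a Fourier basis of degree $m$ converges uniformly over all sufficiently fine time grids, even when the value function has kinks. The average loss of the policy and the mean square error of the feedback are $O(1/m)$, the latter rate is sharp, and the number of training points per date does not depend on the number of dates. No filter or artificial viscosity is used. We extend the result to every smooth positive training density and, with a modified maximisation step, to constrained controls and strongly convex costs. Value iteration fails in the same regime, even with exact projections. For a free particle on the circle it misses the value and the feedback once a kink has formed, and with one absorbing doorway its policy can lose arbitrarily more than the largest available reward.
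\end{abstract}

\section{Introduction}

This paper identifies a class of control problems on which one of the two Regress-Later schemes of \citet{BP} converges and the other does not.

Fix a horizon $T$, a number of dates $N$, and put $h=T/N$. We consider a controlled process on $\T^d=(\R/2\pi\mathbb Z)^d$ with transitions
\begin{equation}\label{eq:dyn}
X_{n+1}\sim P_n(X_n+hB_nu_n,\,\cdot\,),\qquad u_n\in U\subseteq\R^q .
\end{equation}
Here $B_n$ is a $d\times q$ matrix of any rank and $P_n$ is a sub-Markov kernel. Missing mass corresponds to absorption, after which all rewards, costs and basis functions are zero. The main example of $P_n$ is the time-$h$ kernel of a diffusion, whose volatility may vanish. The performance of a path from date $n$ is
\[
J_n=\sum_{k=n}^{N-1}\big(f_k(X_k)-h\ell(X_k,u_k)\big)+g(X_N).
\]
The largest expected performance $V_n(x)$ from $X_n=x$ satisfies $V_N=g$ and
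\begin{equation}\label{eq:dp}
V_n(x)=f_n(x)+\max_{u\in U}\big\{\Psi_n(x+hB_nu)-h\ell(x,u)\big\},\qquad \Psi_n=P_nV_{n+1}.
\end{equation}

A Regress-Later method \citep{GY} replaces $V_{n+1}$ in \eqref{eq:dp} by a least squares fit on $K$ basis functions whose conditional expectations are known. \emph{Value iteration}, after \citet{TVR}, fits the previous estimate of the value function. \emph{Performance iteration}, after \citet{LS}, fits the simulated performance of the controls already computed. For optimal stopping, \citet{EKT} study a family of schemes that contains both.

\citet{BP} formulated the two schemes for controlled processes and set out to explain how they differ. In their doorway experiment, which has additive control, a quadratic cost and a small time step, performance iteration gives much the better policy. Their error bounds do not account for this. If the transition density with respect to the training measure is at most $\bar R^2$, the bounds on the policies grow like $N\bar R^N$ for value iteration and $(3\bar R)^N$ for performance iteration. The second improves to $\bar R^N$ only under an additional hypothesis on the computed policy. Moreover, $\bar R^2$ is at least of order $h^{-d/2}$ for a nondegenerate diffusion, and is infinite without noise.

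On a fine grid, \eqref{eq:dp} discretises a Hamilton--Jacobi--Bellman equation. Least squares projection is not monotone, so the theory of \citet{BS} does not apply. Plain Fourier methods are in fact known to fail after shocks form, because they conserve energy \citep{Tad,BT}, and the usual remedy is spectral viscosity \citep{Tad,Lep}. The $L^1$ theory of \citet{LT} dispenses with monotonicity but requires a one-sided bound on the second derivatives of the \emph{numerical} solution. Among learning methods, \citet{Mou} uses ellipticity to justify value function approximation for controlled diffusions. Another line of work optimises neural feedbacks directly \citep{HPBL}, with averaged error estimates for deterministic and degenerate dynamics \citep{BPW,BCSW}. We know of no convergence result for least squares performance iteration in controlled problems that is uniform in the time step and allows kinks.

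We make three contributions. First, for quadratic costs we prove that performance iteration, exactly as proposed, converges uniformly over all sufficiently fine grids and all bounded noise levels (Theorem~\ref{th:perf} and Corollary~\ref{c:rate}). The proof uses a simple matching condition between the basis and the training measure. Second, we treat constrained controls and general strongly convex costs by changing only the maximisation step (Theorem~\ref{th:general}). Third, we show that value iteration fails within the same class, in its value, its feedback and the performance of its policy (Theorem~\ref{th:value}).

Several ingredients have a history. The backward comparison with a reference policy is that of \citet{PSDP}. Making the regression residual orthogonal to all changes of policy is the idea of compatible function approximation \citep{SMSM}. The use of one-sided second derivative bounds in an $L^1$ estimate is as in \citet{LT}, and the energy argument against value iteration goes back to \citet{Tad}. Our main observation is that a matched basis makes the ordinary regression compatible to first order in $h$. Since no policy outperforms the value function, the one-sided bound is then needed for the \emph{exact} solution only.

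Section~\ref{s:ass} contains the assumptions and preliminary estimates. Section~\ref{s:rlmc} states the algorithms and theorems, and Section~\ref{s:proofs} gives the proofs. Two explicit examples follow in Section~\ref{s:ex}.

\section{Assumptions and preliminary results}\label{s:ass}

\subsection{Assumptions}

The training measure is a probability measure $\mu=\rho\,dx$ with $\rho$ smooth and positive. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Integrals without a differential are with respect to $\mu$. Put $\dv_\mu w=\rho^{-1}\dv(\rho w)$, so that $\langle\nabla\psi,w\rangle=-\langle\psi,\dv_\mu w\rangle$.

Fix $L\ge1$. The letter $C$ denotes constants that depend only on $d,q,T,L,\rho$, unless stated otherwise. They never depend on the number of dates, the size of the basis or the number of training points.

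\begin{assumption}\label{a:cost}
One of the following holds.
\begin{itemize}
\item[\rm(Q)] $U=\R^q$ and $\ell(x,u)=|u|^2/2$.
\item[\rm(G)] $U$ is compact, convex and contained in the ball of radius $L$. The function $\ell$ is $C^2$, and on $\T^d\times U$ we have $\|\ell\|_{C^2}\le L$ and $D^2_u\ell\ge I$.
\end{itemize}
\end{assumption}

Let $H(x,p)=\max_{u\in U}\{p\cdot u-\ell(x,u)\}$. By strong convexity the maximiser is $\nabla_pH(x,p)$, it is $C$-Lipschitz in $(x,p)$, and
\begin{equation}\label{eq:strong}
H(x,p)-p\cdot u+\ell(x,u)\ge\tfrac12|u-\nabla_pH(x,p)|^2,\qquad u\in U .
\end{equation}

\begin{assumption}\label{a:dyn}
\ \begin{itemize}
\item[\rm(i)] $|B_n|\le L$ and $\|g\|_\infty+\sum_n\|f_n\|_\infty\le L$. Moreover $\mu P_n\le e^{\gamma_n}\mu$ with $\gamma_n\ge0$ and $\sum_n\gamma_n\le L$.
\item[\rm(ii)] Each $\Psi_n$ is $L$-Lipschitz and $L$-semiconvex, that is, $\Psi_n+L|x|^2/2$ is convex on $\R^d$.
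\item[\rm(iii)] If $B_n\ne0$, then for every smooth $\psi$, with $P_n^*$ the adjoint in $L^2(\mu)$,
\[
\|P_n\psi-\psi\|_{C^2}\le Lh\|\psi\|_{C^4},\qquad \|P_n^*\psi-\psi\|_\infty\le Lh\|\psi\|_{C^2}.
\]
\end{itemize}
\end{assumption}

Lemma~\ref{l:diff} verifies this assumption for diffusions, including degenerate ones. Let $\cS$ be the span of $K$ smooth, linearly independent basis functions, and let $\Pi$ be the orthogonal projection onto $\cS$ in $L^2(\mu)$.

\begin{assumption}\label{a:basis}
For every $n$ and every $\phi\in\cS$,
\begin{equation}\label{eq:match}
\dv_\mu(B_nB_n^T\nabla\phi)\in\cS .
\end{equation}
There is also a number $m\ge1$ such that, for all $n$, $\phi\in\cS$ and $0\le j\le4$,
\begin{equation}\label{eq:inverse}
\|\nabla\phi\|\le Lm\|\phi\|,\quad \|\phi\|_{C^j}\le Lm^j\sqrt K\|\phi\|,\quad
\|B_n^T\nabla\phi\|_\infty\le L\sqrt K\|B_n^T\nabla\phi\| .
\end{equation}
\end{assumption}

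We call \eqref{eq:match} the \emph{matching condition}. There are two main examples.

\paragraph{Fourier bases.} The measure $\mu$ is uniform, the $B_n$ are arbitrary, and $\cS$ consists of the real trigonometric polynomials with frequencies in a symmetric subset of $\{-m,\dots,m\}^d$. Then \eqref{eq:match} is clear, and \eqref{eq:inverse} follows from Parseval's identity and the Cauchy--Schwarz inequality. The basis is \emph{full} if all $K=(2m+1)^d$ frequencies are used.

\paragraph{Spectral bases.} The density $\rho$ is arbitrary, the $B_n$ are multiples of the identity, and $\cS$ is spanned by the eigenfunctions of $\mathcal L=-\dv_\mu\nabla$ with eigenvalue at most $m^2$. Again \eqref{eq:match} is clear. By elliptic regularity, $\|(1+\mathcal L)^{s/2}\psi\|$ is equivalent to $\|\psi\|_{H^s}$. With Poincar\'e's inequality this gives $\|\phi\|_{H^j}\le C_jm^j\|\phi\|$ and $\|\nabla\phi\|_{H^j}\le C_jm^j\|\nabla\phi\|$ on $\cS$. Now \eqref{eq:inverse} follows from the interpolation inequality $\|\psi\|_\infty^2\le C\|\psi\|\,\|\psi\|_{H^d}$ and Weyl's law $K\asymp m^d$.

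\subsection{Random projection}

Suppose that feedbacks $\hat u_k,\dots,\hat u_{N-1}$ have been computed, and let $\tilde V_k(x)$ be their exact expected performance from $X_k=x$. By \eqref{eq:dp},
\begin{equation}\label{eq:sign}
\tilde V_k\le V_k\quad\text{everywhere}.
\end{equation}
Draw $M$ fresh independent points $X^i\sim\mu$. From each, simulate an independent path under these feedbacks and record its performance $J^i_k$. With $\boldsymbol\phi$ the vector of basis functions and $\mathcal A$ its exact Gram matrix, set
\begin{equation}\label{eq:reg}
\hat W_k=\boldsymbol\phi^T\mathcal A^{-1}\frac1M\sum_{i=1}^MJ^i_k\,\boldsymbol\phi(X^i),\qquad \zeta_k=\hat W_k-\Pi\tilde V_k .
\end{equation}
This is the estimator of \citet{BP}. It does not depend on the choice of basis of $\cS$, so we take $\mathcal A=I$. Then $|\boldsymbol\phi(x)|\le L\sqrt K$ by \eqref{eq:inverse}. Let $\cF_k$ be generated by the data used for $\hat W_{k+1},\dots,\hat W_N$, which determine $\hat u_k,\dots,\hat u_{N-1}$ in the algorithms below. Given $\cF_k$, the function $\hat W_k$ is an average of independent terms with mean $\Pi\tilde V_k$. Hence
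\begin{equation}\label{eq:var}
\E\big[\|\zeta_k\|^2\,\big|\,\cF_k\big]\le\frac{L^2K}{M}\,\E\big[(J_k^1)^2\,\big|\,\cF_k\big].
\end{equation}

\subsection{Preliminary results}

\begin{lemma}[Diffusions]\label{l:diff}
Let Assumption~\ref{a:cost} hold and let $P_n$ be the time-$h$ kernel of a diffusion with smooth drift $b_n$ and smooth volatility $\sigma_n$. Suppose that $|B_n|$, $\|b_n\|_{C^2}$, $\|\sigma_n\|_{C^2}$ and $\|g\|_{C^2}+\sum_n\|f_n\|_{C^2}$ are at most $L$. Then Assumption~\ref{a:dyn} holds with a constant $C$ in place of $L$.
\end{lemma}

\begin{proof}
We use the standard differentiability of stochastic flows \citep{Kun}. The number $\Psi_n(y)$ is the supremum of $\E J_{n+1}$ over bounded control sequences adapted to the driving Brownian motion, when the diffusion starts from $y$ at time $nh$. Fix such a sequence. The controls only translate the state, so the first two derivatives of the state in $y$ solve the usual variational equations, without jumps. Gronwall's lemma gives $\E|D_yX_k|^4+\E|D_y^2X_k|^2\le C$. Thus the first two derivatives of $y\mapsto\E J_{n+1}$ are bounded by $C$. A supremum of such functions satisfies (ii).

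The same estimates show that the semigroup $e^{t\cG}$ of the diffusion is bounded on $C^2$ for $t\le T$. The adjoint $\cG^*$ is the generator of a diffusion with volatility $\sigma_n$ and bounded drift, plus a bounded potential. By the Feynman--Kac formula, $\|e^{t\cG^*}\psi\|_\infty\le e^{Ct}\|\psi\|_\infty$. Taking $\psi=1$ gives (i). The identity $P_n\psi-\psi=\int_0^he^{t\cG}\cG\psi\,dt$ and its analogue for $\cG^*$ give (iii).
\end{proof}

Assumptions \ref{a:cost}--\ref{a:basis} are in force for the rest of this section. Let $u_n^*$ be any measurable maximiser in \eqref{eq:dp}, and define almost everywhere
\[
p_n=B_n^T\nabla\Psi_n,\qquad a_n=\nabla_pH(\cdot,p_n).
\]
In case (Q), $a_n=p_n$.

\begin{lemma}[One Bellman step]\label{l:bellman}
We have $\big|\int\big(V_n-f_n-\Psi_n-hH(\cdot,p_n)\big)\big|\le Ch^2$ and $\|u_n^*-a_n\|^2\le Ch$.
\end{lemma}

\begin{proof}
Drop the index $n$. Both $a$ and $u^*$ are bounded by $C$; in case (Q), comparison with $u=0$ gives $|u^*|\le2L^2$. So $|hBu^*|\le r:=Ch$. If $\Psi$ is differentiable at $x$, then
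\[
\chi_x(z)=\Psi(x+z)-\Psi(x)-\nabla\Psi(x)\cdot z+L|z|^2/2
\]
is convex and nonnegative. Let $\omega(x)$ be $2^d$ times its average over $\{|z|\le2r\}$. For $|z|\le r$, the value $\chi_x(z)$ is at most the average of $\chi_x$ over the ball of radius $r$ around $z$, and hence at most $\omega(x)$. For fixed $z$, the sum of the first three terms of $\chi_x(z)$ has Lebesgue integral zero in $x$. As $\omega\ge0$ and $\rho$ is bounded, $\int\omega\le Ch^2$. Using the control $a$ for the lower bound, and $u^*$ with \eqref{eq:strong} for the upper bound, we get almost everywhere
\[
-Ch^2\le V-f-\Psi-hH(\cdot,p)\le\omega-\tfrac h2|u^*-a|^2 .
\]
Integration proves both claims.
\end{proof}

We shall compare the computed feedback with members of the convex set
\[
\cW_n=\{B_n^T\nabla\phi:\phi\in\cS\}\ \text{ in case (Q)},\qquad
\cW_n=\{w\in\cS^q: w(\T^d)\subseteq U\}\ \text{ in case (G)}.
\]
In case (G) we always use the full Fourier basis. In both cases, therefore,
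\begin{equation}\label{eq:key}
\dv_\mu(B_nw)\in\cS\qquad\text{for all }w\in\cW_n .
\end{equation}
For $\kappa\ge0$ define the approximation error
\begin{gather*}
\epsilon_\kappa=\sum_{n<N}h\,\inf\big\{D_n(w):\ w\in\cW_n,\ \dv_\mu(B_nw)\ge-\kappa\big\},\\
D_n(w)=\int\big(H(\cdot,p_n)-p_n\cdot w+\ell(\cdot,w)\big).
\end{gather*}
It depends only on the exact solution and the basis. In case (Q), $D_n(w)=\frac12\|p_n-w\|^2$.

\begin{lemma}[One-sided approximation]\label{l:approx}
In each of the following cases the stated bound holds for some $\kappa\le C$.
\begin{itemize}
\item[\rm(a)] For the full Fourier basis, $\epsilon_\kappa\le C/m$.
\item[\rm(b)] In case {\rm(Q)} with a spectral basis, $\epsilon_\kappa\le Cm^{-\alpha}$ for any $\alpha\in(0,1)$. Here $C$ also depends on $\alpha$.
\item[\rm(c)] In case {\rm(Q)} with either of these bases, if $\|\Psi_n\|_{H^s}\le L$ for all $n$ and some $s>2+d/2$, then $\epsilon_\kappa\le Cm^{2-2s}$. Here $C$ also depends on $s$.
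\end{itemize}
\end{lemma}

\begin{proof}
Drop $n$ and write $\delta_y\psi=\psi-\psi(\cdot-y)$. The distribution $\Delta\Psi+dL$ is nonnegative and $\Delta\Psi$ has mean zero, so $\Delta\Psi$ is a measure of total variation at most $C$. Integration by parts, justified by mollification, yields
\begin{equation}\label{eq:shift}
\int|\nabla\delta_y\Psi|^2dx\le C\|\delta_y\Psi\|_\infty\le C|y| .
\end{equation}

(a) Let $F$ be a product of Jackson kernels. It is an even, nonnegative member of $\cS$ with $\int F\,dy=1$ and $\int_{[-\pi,\pi]^d}|y|F(y)\,dy\le C/m$. Put $w=F*a$. In case (Q), $w=B^T\nabla(F*\Psi)$, and in case (G), $w$ takes values in $U$. So $w\in\cW$.

If $H$ and $\Psi$ are smooth, then
\[
\dv(Ba)=\tr(B\,D_x\nabla_pH)+\tr(B\,D_p^2H\,B^TD^2\Psi)\ge-C,
\]
because $0\le D_p^2H\le CI$ and $D^2\Psi\ge-LI$. Mollifying $H$ and $\Psi$ preserves the bounds used, so in general $\dv(Ba)\ge-C$ as a distribution. Since $F\ge0$, also $\dv(Bw)\ge-C$.

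Finally, $D(w)=\langle p,a-w\rangle+\int(\ell(\cdot,w)-\ell(\cdot,a))$. The second term is at most $C/m$, by Jensen's inequality in $u$ and Lipschitz continuity in $x$. Since $F$ is even, the first equals $\frac12\int F(y)\langle\delta_yp,\delta_ya\rangle\,dy$. We have $|\delta_ya|\le C(|\delta_yp|+|y|)$, so \eqref{eq:shift} bounds it by $C/m$.

(b) Let $\Psi^r$ be a mollification of $\Psi$ with a nonnegative kernel at scale $r=m^{-\alpha}$. Then $\dv_\mu\nabla\Psi^r\ge-C$ by Assumption~\ref{a:dyn}(ii), and $\|\nabla(\Psi^r-\Psi)\|^2\le Cr$ by \eqref{eq:shift}. For an integer $j\ge(d+3)/(1-\alpha)$,
\[
\|(I-\Pi)\Psi^r\|_{C^2}\le C\|(I-\Pi)\Psi^r\|_{H^{d+2}}\le Cm^{d+2-j}r^{-j}\le C/m .
\]
Take $w=B^T\nabla\Pi\Psi^r$.

(c) Take $w=B^T\nabla\Pi\Psi$. We have $\|\Pi\Psi\|_{C^2}\le C\|\Psi\|_{H^s}$ and $\|\nabla(I-\Pi)\Psi\|\le Cm^{1-s}$.
\end{proof}

\section{Regress-Later Monte Carlo}\label{s:rlmc}

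We measure the quality of computed feedbacks $\hat u_0,\dots,\hat u_{N-1}$ by
\[
\Err=\max_n\beta_n+\sum_{n<N}h\|\hat u_n-u_n^*\|^2,\qquad \beta_n=\int(V_n-\tilde V_n).
\]
By \eqref{eq:sign}, $\beta_n=\|V_n-\tilde V_n\|_1$. It is the loss of the policy when started from $\mu$ at date $n$.

\subsection{Value iteration}

We give value iteration exact projections, so that none of its error is due to sampling. Starting from $\hat V_N=g$, it computes $W_{n+1}=\Pi\hat V_{n+1}$ and
\[
\hat V_n(x)=f_n(x)+\max_{u\in U}\big\{P_nW_{n+1}(x+hB_nu)-h\ell(x,u)\big\},
\]
with $\hat u_n(x)$ a maximiser. By the \emph{free particle} we mean case (Q) with $d=q=1$, $B_n=1$, $P_n=I$ and $f_n=0$.

\begin{theorem}\label{th:value}
Let $d=1$, use the full Fourier basis, and let $m\to\infty$ and $N/m^3\to\infty$.
\begin{itemize}
\item[\rm(a)] Consider the free particle with any $g\in C^2$ such that $T\max g''>1$. Then value iteration satisfies
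\[
\lim\int(\hat V_0-V_0)>0,\qquad \liminf\sum_{n<N}h\|\hat u_n-u_n^*\|^2>0 .
\]
\item[\rm(b)] For every $A\ge1$ there is a problem of type {\rm(Q)} with $f_n=0$ and $|g|\le1$, satisfying Assumption~\ref{a:dyn} with $L=1$ for all $N$, on which the policy of value iteration has
\[
\liminf\beta_0\ge A/200-1 .
\]
\end{itemize}
\end{theorem}

The condition in (a) says that $T$ exceeds the time at which the solution first becomes singular. The problem in (b) is a free particle that meets one absorbing doorway; see Section~\ref{s:door}.

\begin{remark}
\citet{BP} also truncate $\hat V_n$ at a level $\Gamma$ that bounds $|V|$. The proofs show that $\int\hat V_n$ and $\|\hat V_n'\|$ stay bounded in both parts of the theorem. The truncation therefore never acts if $\Gamma$ exceeds a constant depending only on the problem.
\end{remark}

\subsection{Performance iteration}

For $n=N-1,\dots,0$, performance iteration computes $\hat W_{n+1}$ by \eqref{eq:reg} and selects, measurably,
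\begin{equation}\label{eq:greedy}
\hat u_n(x)\in\argmax_{u\in U}\big\{P_n\hat W_{n+1}(x+hB_nu)-h\ell(x,u)\big\}.
\end{equation}
This is Algorithm 2 of \citet{BP}. The following is our main result.

\begin{theorem}\label{th:perf}
Let Assumptions \ref{a:cost}--\ref{a:basis} hold in case {\rm(Q)}. Let $\kappa\ge0$, $\delta\in(0,1)$ and
\[
\eta=m^2K^2\Big(\frac1M+\frac{m^2+K\log(1/\delta)}{N}\Big).
\]
There is a constant $C_*$, depending only on $d,q,T,L,\rho,\kappa$, with the following property. If $C_*(\epsilon_\kappa+\eta)\le1$, then with probability at least $1-\delta$ performance iteration satisfies
\[
\Err\le C_*(\epsilon_\kappa+\eta).
\]
\end{theorem}

\begin{corollary}\label{c:rate}
Under these assumptions, let $m$ exceed a constant $C$, and let $M\ge m^3K^2$ and $N\ge m^5K^3$. Then, with probability at least $1-e^{-m^2}$,
\[
\Err\le C/m\quad\text{for the full Fourier basis},\qquad \Err\le Cm^{-\alpha}\quad\text{for a spectral basis}.
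\]
In the second case $\alpha\in(0,1)$ is arbitrary and the constants depend on it.
\end{corollary}

\begin{proof}
For $\delta=e^{-m^2}$ we have $\eta\le3/m$. Apply Lemma~\ref{l:approx}.
\end{proof}

Section~\ref{s:sharp} shows that the order $1/m$ is attained. For smooth value functions, Lemma~\ref{l:approx}(c) gives $\Err\le C(m^{2-2s}+\eta)$ with no change to the algorithm.

\subsection{Constraints and general costs}

In case (G) we keep the regression \eqref{eq:reg} and replace \eqref{eq:greedy} by one finite-dimensional concave programme per date:
\begin{equation}\label{eq:galerkin}
\hat u_n=\argmax_{w\in\cW_n}\hat Q_n(w),\qquad \hat Q_n(w)=\langle B_n^T\nabla\hat W_{n+1},w\rangle-\int\ell(\cdot,w).
\end{equation}

\begin{theorem}\label{th:general}
Let Assumptions \ref{a:cost} and \ref{a:dyn} hold in case {\rm(G)}, and use the full Fourier basis. For all $m,M,N\ge1$, the scheme \eqref{eq:reg}, \eqref{eq:galerkin} satisfies
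\[
\E\,\Err\le C\Big(\frac1m+\frac{m^2K}{M}+\frac{m^3}{N}\Big).
\]
\end{theorem}

\subsection{Value versus performance iteration}

Both problems in Theorem~\ref{th:value} satisfy the hypotheses of Corollary~\ref{c:rate}, and $N\ge m^5K^3$ implies $N/m^3\to\infty$. Thus, with the same basis, training measure and time grid, performance iteration converges using finitely many samples, while value iteration fails using exact projections.

The following formal limit explains the difference; it is not used in the proofs. For the free particle with exact projections, let $h\to0$ and let $t$ be the time to go. The two schemes become
\[
\partial_tW=\tfrac12\Pi\big((W')^2\big),\qquad \partial_t\tilde V=\tfrac12(\tilde V')^2-\tfrac12\big((I-\Pi)\tilde V'\big)^2 .
\]
The first equation conserves $\|W'\|$, whereas the exact solution loses energy at its kinks. The second gives $\frac{d}{dt}\int\tilde V=\frac12\|\Pi\tilde V'\|^2\ge\langle w,\tilde V'\rangle-\frac12\|w\|^2$ for every $w\in\cS$. Since $\frac d{dt}\int V=\frac12\|V'\|^2$,
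\[
\frac d{dt}\int(V-\tilde V)\le\tfrac12\|V'-w\|^2-\langle w',V-\tilde V\rangle .
\]
The error $V-\tilde V$ is nonnegative, so a lower bound on $w'$ closes the estimate. No regularity of $\tilde V$ enters.

\subsection{Training measure and choice of basis functions}

Theorem~\ref{th:perf} suggests choosing the measure and the basis together, so that \eqref{eq:match} holds. When the $B_n$ are multiples of the identity, every smooth positive density has such a basis. The proof accumulates local errors with the factor $\exp(\kappa T+\sum_n\gamma_n)$. The exponent measures how quickly the comparison feedback and the uncontrolled motion compress $\mu$. In particular $\gamma_n=0$ if $\mu$ is invariant under $P_n$.

Polynomials of bounded total degree with a Gaussian measure on $\R^d$ also satisfy \eqref{eq:match}. Up to truncation, this is the pairing in the doorway experiment of \citet{BP}. Our theorem does not cover it, since the uniform bounds in \eqref{eq:inverse} fail on $\R^d$.

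\section{Proofs}\label{s:proofs}

\subsection{Value iteration}

Here $d=1$ and $\mu$ is uniform. Let $S_tW(x)=\max_{y\in\R}\{W(y)-(y-x)^2/(2t)\}$. These operators form a semigroup. For the free particle, $V_n=S_{T-nh}\,g$ and $\hat V_n=S_hW_{n+1}$.

\begin{lemma}[One free step]\label{l:free}
Let $W\in\cS$ with $h\|W''\|_\infty\le\theta\le1/2$, and put $\hat V=S_hW$. The maximising control is $\hat V'$, and
\begin{gather}
\int\hat V=\int W+\frac h2\|W'\|^2,\qquad \|\hat V'\|=\|W'\|,\label{eq:free1}\\
\|(\Pi\hat V)'\|^2\ge(1-\theta^2)\|W'\|^2,\qquad \|(\Pi\hat V)'''\|\le(1-\theta)^{-5/2}\|W'''\|.\label{eq:free2}
\end{gather}
\end{lemma}

\begin{proof}
The maximiser $y$ is determined by $x=y-hW'(y)$, which defines a diffeomorphism of the circle with $dx=(1-hW'')\,dy$. With $W$ and its derivatives evaluated at $y$,
\[
\hat V(x)=W-\tfrac h2(W')^2,\qquad \hat V'(x)=W'=(y-x)/h,\qquad \hat V'''(x)=W'''(1-hW'')^{-3}.
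\]
Changing variables and using $\int(W')^2W''=0$ gives \eqref{eq:free1}. It also gives the last bound in \eqref{eq:free2}, since $\Pi$ commutes with differentiation. Next, $|\hat V'(x)-W'(x)|=|W'(y)-W'(x)|\le\theta|\hat V'(x)|$. As $W'\in\cS$, we get $\|(I-\Pi)\hat V'\|\le\theta\|W'\|$. The remaining bound follows from Pythagoras' theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}(a)]
On $\cS$ we have $\|W''\|_\infty\le\sqrt2\,m^{3/2}\|W'\|$. Put $\theta=\sqrt2\,hm^{3/2}\|g'\|$, so that $N\theta^2\to0$. By backward induction, Lemma~\ref{l:free} applies at every date and
\[
(1-\theta^2)^N\|\Pi g'\|^2\le\|W_n'\|^2\le\|g'\|^2 .
\]
Thus $\|W_n'\|\to\|g'\|$ uniformly in $n$, and \eqref{eq:free1} gives
\begin{equation}\label{eq:vlim}
\int\hat V_0\to\int g+\frac T2\|g'\|^2,\qquad \sum_nh\|\hat u_n\|^2\to T\|g'\|^2 .
\end{equation}

We now compute the exact value. By hypothesis $y^2/2-Tg(y)$ is not convex. Write its convex envelope as $y^2/2-TG(y)$. Then $G$ is periodic with a Lipschitz derivative, and $e=G-g$ is nonnegative and not constant. Also $TG''\le1$, with equality on $\{e>0\}$. A function and its convex envelope have the same Legendre transform, so $V_0=S_Tg=S_TG$. For $t<T$ the map $y\mapsto y-tG'(y)$ is bi-Lipschitz, and the change of variables behind \eqref{eq:free1} applies to $S_tG$. Letting $t\uparrow T$ gives $\int V_0=\int G+\frac T2\|G'\|^2$. Since $\langle G',e'\rangle=-\langle G'',e\rangle=-T^{-1}\int e$, expanding $g=G-e$ yields
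\begin{equation}\label{eq:gap}
\int g+\frac T2\|g'\|^2=\int V_0+\frac T2\|e'\|^2>\int V_0 .
\end{equation}
With \eqref{eq:vlim}, this proves the first claim.

Summing Lemma~\ref{l:bellman} over $n$ shows that $\sum_nh\|u_n^*\|^2\to2\int(V_0-g)$. By \eqref{eq:gap} this limit is strictly smaller than $T\|g'\|^2$. The second claim follows from \eqref{eq:vlim} and the triangle inequality.
\end{proof}

Part (b) is proved in Section~\ref{s:door}.

\subsection{Performance iteration}

\subsubsection{The one-step estimate}

In both cases (Q) and (G), let $v_n$ maximise the function $\hat Q_n$ of \eqref{eq:galerkin} over $\cW_n$. In case (Q), $v_n=B_n^T\nabla\hat W_{n+1}$. In case (G), $v_n=\hat u_n$. Put $\tilde\Psi_n=P_n\tilde V_{n+1}$ and
\[
Q_n(w)=-\langle\tilde\Psi_n,\dv_\mu(B_nw)\rangle-\int\ell(\cdot,w).
\]
For every realisation of the data, $\tilde V_{n+1}$ is bounded and measurable; we never differentiate it. Define a remainder $R_n$ by
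\begin{equation}\label{eq:Rdef}
\int\tilde V_n=\int f_n+\int\tilde\Psi_n+hQ_n(v_n)-R_n .
\end{equation}

\begin{lemma}[Stability]\label{l:step}
Let $w\in\cW_n$ satisfy $\dv_\mu(B_nw)\ge-\kappa$, and put $\psi=\dv_\mu(B_n(v_n-w))$. Then $\psi\in\cS$, $\|\psi\|\le Cm\|v_n-w\|$, and
\begin{align*}
\beta_n+\frac h8\|v_n-a_n\|^2\le{}& e^{\gamma_n+\kappa h}\beta_{n+1}+\frac{3h}2D_n(w)+Ch\big(h+m^2\|\zeta_{n+1}\|^2\big)\\
&+Lh^2\|\tilde V_{n+1}\|_1\|\psi\|_{C^2}+R_n .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:key}, $\psi\in\cS$. Hence $\|\psi\|^2=-\langle B_n^T\nabla\psi,v_n-w\rangle\le Cm\|\psi\|\,\|v_n-w\|$.

Let $e=\Psi_n-\tilde\Psi_n$. By \eqref{eq:sign} and Assumption~\ref{a:dyn}(i), $e\ge0$ and $\int e\le e^{\gamma_n}\beta_{n+1}$. Therefore
\[
Q_n(w)=\langle p_n,w\rangle-\int\ell(\cdot,w)+\langle e,\dv_\mu(B_nw)\rangle\ge\int H(\cdot,p_n)-D_n(w)-\kappa\int e .
\]
Combining this with Lemma~\ref{l:bellman} and \eqref{eq:Rdef}, we obtain
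\begin{equation}\label{eq:s1}
\beta_n+h\big(Q_n(v_n)-Q_n(w)\big)\le(1+\kappa h)\int e+hD_n(w)+Ch^2+R_n .
\end{equation}

The function $\hat Q_n$ is $1$-strongly concave and $v_n$ maximises it over a convex set. So
\[
Q_n(v_n)-Q_n(w)=\hat Q_n(v_n)-\hat Q_n(w)+\langle\hat W_{n+1}-\tilde\Psi_n,\psi\rangle
\ge\tfrac12\|v_n-w\|^2+\langle\hat W_{n+1}-\tilde\Psi_n,\psi\rangle .
\]
The last scalar product equals
\[
\langle\zeta_{n+1},\psi\rangle+\langle\Pi\tilde V_{n+1}-\tilde V_{n+1},\psi\rangle+\langle\tilde V_{n+1},\psi-P_n^*\psi\rangle .
\]
The middle term, which contains the projection error of the computed policy, vanishes because $\psi\in\cS$. The first term has modulus at most $\frac14\|v_n-w\|^2+Cm^2\|\zeta_{n+1}\|^2$. The third has modulus at most $Lh\|\tilde V_{n+1}\|_1\|\psi\|_{C^2}$ by Assumption~\ref{a:dyn}(iii); if $B_n=0$, then $\psi=0$. Finally, by \eqref{eq:strong},
\[
\tfrac14\|v_n-w\|^2\ge\tfrac18\|v_n-a_n\|^2-\tfrac14\|w-a_n\|^2\ge\tfrac18\|v_n-a_n\|^2-\tfrac12D_n(w).
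\]
Insert these bounds into \eqref{eq:s1}.
\end{proof}

In what follows we use
\[
Z_n=\beta_n+\frac1{16}\sum_{k=n}^{N-1}h\|v_k-a_k\|^2,\qquad Z_N=0 .
\]

\subsubsection{Constrained controls}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Controls and performances are bounded by $C$, and so is $\Err$. We may therefore assume that $hm^3$ is smaller than a suitable constant. By \eqref{eq:var}, $\E\|\zeta_k\|^2\le CK/M$. Bernstein's inequality gives $\|w\|_{C^j}\le Cm^j$ for $w\in\cW_n$ and $j\le3$. In particular $\|\psi\|_{C^2}\le Cm^3$ in Lemma~\ref{l:step}.

The map $x\mapsto y=x+hB_nv_n(x)$ is a diffeomorphism. The image of $\mu$ under it has, relative to $\mu$, the density
\[
\det\big(I+hB_nDv_n(x)\big)^{-1}=1-h\dv(B_nv_n)(y)+O(h^2m^2).
\]
Since $\tilde V_n(x)=f_n(x)+\tilde\Psi_n(y)-h\ell(x,v_n(x))$, it follows that $|R_n|\le Ch^2m^2$.

Take $\kappa$ from Lemma~\ref{l:approx}(a). Iterating Lemma~\ref{l:step} gives
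\[
\max_nZ_n\le Ce^{L+\kappa T}\Big(\epsilon_\kappa+hm^3+m^2\sum_{k=1}^Nh\|\zeta_k\|^2\Big).
\]
By Lemma~\ref{l:bellman}, $\Err\le C(\max_nZ_n+h)$. Take expectations.
\end{proof}

\subsubsection{Quadratic cost}

Two further points arise in case (Q). The performances are not bounded in advance, and the feedback \eqref{eq:greedy} is not exactly $v_n$. Set
\[
\tau=hm^4K^2,\qquad \Omega_k=\{Z_j\le1\text{ for all }j\ge k\}\in\cF_k,\qquad z_n=B_n^T\nabla P_n\hat W_{n+1},
\]
with $z_n=0$ if $B_n=0$. The first-order condition for \eqref{eq:greedy} reads
\begin{equation}\label{eq:foc}
\hat u_n(x)=z_n\big(x+hB_n\hat u_n(x)\big).
\end{equation}
By Assumption~\ref{a:dyn}(iii) and \eqref{eq:inverse}, if $\tau\le1$ then
\begin{equation}\label{eq:z}
\|z_n-v_n\|_{C^1}\le Chm^4\sqrt K\|\hat W_{n+1}\|,\qquad \|z_n\|_{C^1}\le Cm^2\sqrt K\|\hat W_{n+1}\| .
\end{equation}
Below, ``$\tau$ is small'' means $\tau\le1/C$.

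\begin{lemma}[A priori bounds]\label{l:apriori}
If $\tau$ is small, then for $1\le k\le N$ we have on $\Omega_k$
\[
\|\hat W_k\|\le CK^{3/2},\quad \|\tilde V_k\|_1\le C,\quad \|\Pi\tilde V_k\|\le C\sqrt K,\quad
\E\big[\|\zeta_k\|^2\,\big|\,\cF_k\big]\le CK^2/M .
\]
\end{lemma}

\begin{proof}
We prove $\|\hat W_k\|\le C_1K^{3/2}$ on $\Omega_k$ by backward induction, with $C_1$ fixed below. Suppose that this bound holds at all later dates. For $n\ge k$, \eqref{eq:z} gives $\|z_n-v_n\|_\infty\le CC_1\tau\le1$ when $\tau$ is small. By \eqref{eq:foc} and \eqref{eq:inverse},
\[
\|\hat u_n\|_\infty\le1+L\sqrt K\|v_n\| .
\]
Since $Z_k\le1$ and $|a_n|\le L^2$, we have $\sum_{n\ge k}h\|v_n\|^2\le32+2TL^4$. Every path from date $k$ therefore satisfies
\[
|J_k|\le L+\frac12\sum_{n\ge k}h\|\hat u_n\|_\infty^2\le C_2K,
\]
where $C_2$ does not depend on $C_1$. By \eqref{eq:reg}, $\|\hat W_k\|\le LC_2K^{3/2}$. The choice $C_1=LC_2$ closes the induction.

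Next, $J_k\le L$ implies $|J_k|\le2L-J_k$. The zero control shows that $V_k\ge-L$, so $\E[J_k^1|\cF_k]=\int V_k-\beta_k\ge-L-1$. Hence $\E[|J_k^1|\,|\,\cF_k]\le3L+1$. This bounds $\|\tilde V_k\|_1$, and $\|\Pi\tilde V_k\|\le L\sqrt K\|\tilde V_k\|_1$. It also gives $\E[(J_k^1)^2|\cF_k]\le CK$, and \eqref{eq:var} completes the proof.
\end{proof}

\begin{lemma}[The greedy step]\label{l:greedy}
If $\tau$ is small, then on $\Omega_{n+1}$
\[
R_n\le Ch\tau\big(1+\|\zeta_{n+1}\|^2+\|v_n\|^2\big),\qquad \|\hat u_n-v_n\|\le C\tau(1+\|v_n\|).
\]
\end{lemma}

\begin{proof}
Drop the time indices. Lemma~\ref{l:apriori} gives both $\|\hat W\|\le CK^{3/2}$ and $\|\hat W\|^2\le C(K+\|\zeta\|^2)$. So \eqref{eq:z} implies
\begin{equation}\label{eq:z2}
\|z-v\|_{C^1}+h\|z\|_{C^1}\le C\tau,\qquad h\|z\|_{C^1}^2\le C\tau(1+\|\zeta\|^2).
\end{equation}
For small $\tau$, the map $y\mapsto y-hBz(y)$ is a $C^1$ diffeomorphism of the torus. By \eqref{eq:foc} its inverse is $x\mapsto x+hB\hat u(x)$. Changing variables,
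\[
\int(\tilde V_n-f_n)=\int\Big(\tilde\Psi-\frac h2|z|^2\Big)j,\qquad
j(y)=\frac{\rho(y-hBz(y))}{\rho(y)}\det\big(I-hBDz(y)\big).
\]
Comparison with \eqref{eq:Rdef} shows that
\[
R_n=\big\langle\tilde\Psi,\,1-h\dv_\mu(Bv)-j\big\rangle+\frac h2\Big(\int|z|^2j-\|v\|^2\Big).
\]
Taylor's formula gives $\|j-1+h\dv_\mu(Bz)\|_\infty\le Ch^2\|z\|_{C^1}^2$. Also $\|\tilde\Psi\|_1\le e^L\|\tilde V_{n+1}\|_1\le C$. By \eqref{eq:z2}, the first term of $R_n$ is thus at most $Ch\tau(1+\|\zeta\|^2)$. Since $j\le1+C\tau$ and $|z|\le|v|+C\tau$, the second is at most $Ch\tau(1+\|v\|^2)$.

Finally, \eqref{eq:foc} and \eqref{eq:z2} give $|\hat u-z|\le C\tau|\hat u|$ pointwise. For small $\tau$ this implies $|\hat u-v|\le C\tau(1+|v|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:perf}]
Constants may now depend on $\kappa$. Since $h\le\tau\le T\eta\le T/C_*$, a large $C_*$ makes $\tau$ small.

\emph{Step 1: the recursion.} Work on $\Omega_{n+1}$ and take $w$ as in Lemma~\ref{l:step}. By that lemma, Lemma~\ref{l:apriori} and \eqref{eq:inverse},
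\[
h\|\tilde V_{n+1}\|_1\|\psi\|_{C^2}\le Chm^3\sqrt K\|v_n-w\|\le C\tau\big(1+\|v_n-a_n\|^2+D_n(w)\big).
\]
Bound $R_n$ by Lemma~\ref{l:greedy}, using $\|v_n\|^2\le2\|v_n-a_n\|^2+C$. For small $\tau$, the terms $Ch\tau\|v_n-a_n\|^2$ can be absorbed into the left side of Lemma~\ref{l:step}. This gives
\[
Z_n\le e^{\gamma_n+\kappa h}Z_{n+1}+Ch\big(D_n(w)+\tau+m^2\|\zeta_{n+1}\|^2\big).
\]
Put $Y_k=hm^2\|\zeta_k\|^2\mathbf 1_{\Omega_k}$. Take the infimum over $w$ and iterate, noting that $\Omega_{n+1}\subseteq\Omega_k$ for $k>n$. We obtain
\begin{equation}\label{eq:boot}
Z_n\le C\Big(\epsilon_\kappa+\tau+\sum_{k=1}^NY_k\Big)\qquad\text{on }\Omega_{n+1}.
\end{equation}

\emph{Step 2: the sampling error.} The variable $Y_k$ is $\cF_{k-1}$-measurable. By Lemma~\ref{l:apriori},
\[
0\le Y_k\le b:=Chm^2K^3,\qquad \E[Y_k|\cF_k]\le Chm^2K^2/M .
\]
Since $e^t\le1+2t$ on $[0,1]$, successive conditioning on $\cF_1\supseteq\cF_2\supseteq\cdots$ gives
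\[
\E\exp\Big(\frac1b\sum_kY_k\Big)\le\exp\Big(\frac{Cm^2K^2}{bM}\Big).
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_kY_k\le\frac{Cm^2K^2}{M}+b\log\frac1\delta\le C\eta .
\]

\emph{Step 3: conclusion.} On this event, \eqref{eq:boot} says that $\Omega_{n+1}$ implies $Z_n\le C_3(\epsilon_\kappa+\eta)$, for a constant $C_3$. If $C_*\ge C_3$, the right side is at most $1$, so $\Omega_{n+1}$ implies $\Omega_n$. As $\Omega_N$ always holds, the bound on $Z_n$ holds at every date. Lemma~\ref{l:greedy} and $Z_0\le1$ then give
\begin{equation}\label{eq:uv}
\sum_nh\|\hat u_n-v_n\|^2\le C\tau^2 .
\end{equation}
Together with Lemma~\ref{l:bellman}, this yields $\Err\le C(\max_nZ_n+\tau^2+h)\le C_*(\epsilon_\kappa+\eta)$ for large enough $C_*$.
\end{proof}

\section{Examples}\label{s:ex}

Both examples have $d=1$, quadratic cost, $f_n=0$, $g(x)=\cos x$ and the full Fourier basis.

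\subsection{A free particle: the rate is attained}\label{s:sharp}

Take the free particle with $T=3$, and consider the dates with $t=T-nh\in[2,3]$. The function $y+t\sin y$ is concave on $[0,\pi]$. It first reaches $\pi$ at some $y_t\in(0,\pi)$, with positive slope, and stays above $\pi$ on $(y_t,\pi)$. For $|x|<\pi$ it follows that $u_n^*(x)=-\sin y$, where $y\in(-y_t,y_t)$ solves $x=y+t\sin y$.

Thus $u_n^*$ extends smoothly to $[-\pi,\pi]$ and, as a function on the circle, has one jump of size $2\sin y_t$. Two integrations by parts show that its $k$th Fourier coefficient has modulus $\sin y_t/(\pi|k|)+O(k^{-2})$, uniformly in $t\in[2,3]$. For large $m$, its squared distance from $\cS$ is therefore at least $c/m$ with $c>0$.

In the setting of Corollary~\ref{c:rate}, we have $v_n\in\cS$ and the right side of \eqref{eq:uv} is $O(m^{-2})$. So, with probability at least $1-e^{-m^2}$, the feedback error $\sum_nh\|\hat u_n-u_n^*\|^2$ is of exact order $1/m$. We do not claim that this order is sharp for the loss $\beta_0$ alone.

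\subsection{A particle and one doorway}\label{s:door}

Given $A\ge1$, put $t_1=1/(10A)$, $T=t_1+4A$ and $n_*=\lfloor t_1/h\rfloor$. The particle is free at every date except $n_*$, when it meets a doorway and cannot be controlled. From position $x$ it passes with probability $(1+\cos x)/2$ and continues from a uniformly distributed point; otherwise it is absorbed. That is,
\[
B_{n_*}=0,\qquad P_{n_*}\psi(x)=\frac{1+\cos x}{2}\int\psi .
\]
We have $\mu P_n\le\mu$ and $|V_n|\le1$ for all $n$, and $S_t$ preserves Lipschitz and semiconvexity constants. Hence Assumption~\ref{a:dyn} holds with $L=1$. The zero control shows that $V_0\ge0$.

\begin{proof}[Proof of Theorem~\ref{th:value}(b)]
The stage after the doorway has duration tending to $4A$, and $\|g'\|^2=1/2$. The proof of \eqref{eq:vlim} therefore gives $A':=\int\hat V_{n_*+1}\to A$. It follows that
\[
W_{n_*}=\frac{A'}2(1+\cos x),\qquad \|W_{n_*}'\|=\|W_{n_*}'''\|=A'/\sqrt8 .
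\]

We claim that eventually $\|W_n''\|_\infty\le A$ for all $n\le n_*$. Every periodic $W$ satisfies $\|W''\|_\infty\le(\sum_{k\ne0}k^{-2})^{1/2}\|W'''\|\le2\|W'''\|$. If the claim holds at the dates $n+1,\dots,n_*$, then Lemma~\ref{l:free} with $\theta=hA$ gives
\[
\|W_n''\|_\infty\le2(1-hA)^{-5n_*/2}A'/\sqrt8\longrightarrow e^{1/4}A/\sqrt2<A .
\]
This proves the claim by backward induction. The same lemma now shows that, for all $n<n_*$,
\[
\|\hat u_n\|^2=\|W_{n+1}'\|^2\ge(1-h^2A^2)^{n_*}(A')^2/8\longrightarrow A^2/8 .
\]

Start the particle from $\mu$ and apply this policy. Before the doorway, $X_n=X_{n+1}-hW_{n+1}'(X_{n+1})$, so each step multiplies the density by a factor of at least $1-hA$. The expected control cost paid before the doorway is therefore at least
\[
(1-hA)^{n_*}\sum_{n<n_*}\frac h2\|\hat u_n\|^2 .
\]
The lower limit of this expression is at least $e^{-1/10}t_1A^2/16>A/200$. The terminal reward is at most $1$ and $V_0\ge0$. Hence $\liminf\beta_0\ge A/200-1$.
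\end{proof}

Value iteration believes that passing the doorway is worth about $A$, and pays for control accordingly. Its true worth is at most $1$. On the same problem, performance iteration has loss $O(1/m)$ by Corollary~\ref{c:rate}.

\section{Conclusions}

On fine time grids, the choice between value and performance iteration can decide whether Regress-Later Monte Carlo converges at all. With a basis matched to the training measure, the projection error of the computed policy drops out of the averaged error recursion, and the remaining error has a sign. This makes performance iteration stable at kinks without ellipticity or monotonicity. Value iteration conserves an energy that the exact solution dissipates, and the resulting bias can ruin its policy.

Our results concern a periodic domain, additive control and semiconvex value functions. They require $N$ to be polynomially large in the size of the basis, and we have not optimised the powers of $m$ and $K$ in the sampling and time step terms. It remains open whether the pointwise maximisation \eqref{eq:greedy} converges for non-quadratic costs, and whether Theorem~\ref{th:perf} extends to polynomial bases with time-dependent Gaussian training measures.

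\end{document}
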